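# SYMMETRY-BREAKING CONVERGENCE OF TWO-LAYERED RELU NETWORKS BEYOND ORTHONORMAL TEACHERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study gradient flow for a student network $g(\mathbf x;W)=\sum_{j=1}^K\sigma(\mathbf w_j^\intercal\mathbf x)$ that learns a ReLU teacher $W^*$ of the same size from Gaussian input. [Tian (2017a)] proved convergence for orthonormal teachers from a two-parameter family of initializations. We extend this, for every $K$, to any teacher whose Gram matrix lies in a Bose–Mesner algebra, for example the cyclic shifts of an arbitrary vector. The teacher nodes may be highly correlated or linearly dependent. The two-parameter family is replaced by an unbounded cone, defined by positivity of the student–teacher overlap matrix. A relative entropy $V$ satisfies $\dot V\le-c_0E$ inside this cone, where $E$ is the loss and $c_0$ is an absolute constant. This gives an $O(1/t)$ rate free of condition numbers. For linearly independent teachers we obtain exponential convergence and determine exactly which points of the closed cone flow to a saddle. For orthonormal teachers we also prove Tian's conjecture on noisy initialization, at a signal-to-noise ratio that is optimal up to a factor depending only on $K$. As a consequence, a plain Gaussian initialization recovers the teacher with probability at least $p_K>0$ in every input dimension.

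## 1 INTRODUCTION

When a neural network is trained from small weights, its hidden nodes often begin by doing the same job and specialize only later. The second step is hard to analyze, since it takes place far from any minimizer and is driven by the interaction among nodes. A basic model in which it occurs is

$$g(\mathbf x;W)=\sum_{j=1}^K\sigma(\mathbf w_j^\intercal\mathbf x),\qquad \sigma(z)=\max(z,0).\tag{1}$$

The input is standard Gaussian, and the student $W$ follows the gradient of its $l_2$ distance to a teacher $g(\mathbf x;W^*)$.

Our starting point is Thm. 4.1 of [Tian (2017a)]; see also [Tian (2017b)]. It assumes an orthonormal teacher and the initialization

$$\mathbf w_j=x\,\mathbf w_j^*+y\sum_{j'\ne j}\mathbf w_{j'}^*.\tag{2}$$

The flow then reaches $W^*$ if $(x,y)\in\Omega=\{0\le y<x\le1\}$, and a saddle point if $x=y\in(0,1]$. The proof reduces the dynamics to the plane. Conjecture 4.3 of that paper predicts that convergence survives Gaussian noise in Eqn. 2.

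We improve this theorem in three ways.

1. **Teachers.** Orthonormality is replaced by a symmetry condition on the Gram matrix. It covers all equiangular teachers and all orbits of finite abelian groups, with no assumption on angles or rank.
2. **Initializations and rates.** The triangle $\Omega$ is replaced by an unbounded cone, which has dimension up to $K$ within the teacher's span and allows components outside it. We give convergence rates, and for linearly independent teachers an exact criterion for reaching $W^*$ (Thm. 3.2).
3. **Noise.** For orthonormal teachers, the basin of $W^*$ contains a full-dimensional ball of radius $\eta_K(x-y)$ around Eqn. 2 (Thm. 4.1). From this theorem we derive the conjecture, and a dimension-free success probability for random initialization (Corollary 4.2).

The theory is most complete for very small teachers. A single teacher node is treated in [Yehudai & Shamir (2020); Xu & Du (2023)]. For $K=2$, [Wu et al. (2018)] excludes spurious minima for an orthogonal teacher under a norm constraint. [Li et al. (2026)], the closest recent work, classifies all critical points for two unit teacher nodes at angle at most $\pi/2$, and proves convergence from typical initializations. In that setting its conclusion about initialization is stronger than ours. No landscape result of this kind holds for general $K$, since spurious minima exist already for $K=6$ [Safran & Shamir (2018)].

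For general $K$, known guarantees need other assumptions. [Zhong et al. (2017); Zhou et al. (2021)] start near a minimizer, and [Li & Yuan (2017)] keeps both networks near the identity. [Zhu et al. (2025)] treats orthogonal teachers under small initialization and a weak recovery assumption. [Li et al. (2020); Zhou et al. (2026)] treat orthogonal teachers with much wider students and modified dynamics. For networks generated by one filter, [Brutzkus & Globerson (2017)] proves convergence when the patches do not overlap, and [Du et al. (2018)] when they are close to one another. [Glasgow et al. (2025)] points out that training remains poorly understood for many simple symmetric teachers. We know of no earlier proof that the flow for Eqn. 1 converges from arbitrarily near the origin, for every $K$, to teachers that are far from orthogonal.

Sec. 2 sets up the dynamics. Sec. 3 states the main theorem, Sec. 4 adds noise, and Sec. 5 gives examples. All proofs are in Sec. 7.

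## 2 PRELIMINARY

### 2.1 Notation

Let $K\ge2$. The matrices $W,W^*\in\mathbb R^{K\times d}$ have rows $\mathbf w_j^\intercal$ and $\mathbf w_j^{*\intercal}$, with $\|\mathbf w_j^*\|=1$. We study

$$\dot W=-\nabla E(W),\qquad E(W)=\pi\,\mathbb E_{\mathbf x\sim N(0,I)}\big[(g(\mathbf x;W)-g(\mathbf x;W^*))^2\big]\tag{3}$$

on the set where no row of $W$ vanishes. The factor $\pi$ only fixes the unit of time. The *basin* is the set of initial points whose trajectories converge to $W^*$.

We write $J$ for the all-ones matrix, $\circ$ for the entrywise product, and $\langle A,A'\rangle=\sum_{ij}A_{ij}A'_{ij}$. Square brackets, as in $f[A]$, apply a function to each entry. Powers, logarithms and positive parts $(\cdot)_+$ of symmetric matrices act on eigenvalues.

A *Bose–Mesner algebra* [Bose & Mesner (1959)] is a linear space $\mathcal A$ of real symmetric $K\times K$ matrices that contains $I$ and $J$ and is closed under both the matrix product and $\circ$. Examples are $\mathrm{span}\{I,J\}$ and the symmetric circulant matrices. We use three elementary facts.

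- Elements of $\mathcal A$ commute, because their products are symmetric. They therefore share an orthonormal eigenbasis.
- Entrywise and spectral functions of an element stay in $\mathcal A$, by polynomial interpolation.
- Every $A\in\mathcal A$ has constant row sums, because it commutes with $J$. Applying this to $A\circ I$ shows that its diagonal is constant.

**Throughout, the teacher's Gram matrix $Q=W^*W^{*\intercal}$ belongs to a Bose–Mesner algebra $\mathcal A$.** As in [Saad & Solla (1996)], we describe the student by its overlaps. Define the cones

$$\mathcal C=\{W\neq0:\ WW^\intercal\in\mathcal A,\ \ WW^{*\intercal}\in\mathcal A,\ \ WW^{*\intercal}\succeq0\},\qquad \mathcal C_+=\{W\in\mathcal C:\ \operatorname{rank}WW^{*\intercal}=\operatorname{rank}Q\}.$$

Every $W\in\mathcal C$ can be written as

$$W=TW^*+N,\qquad T\in\mathcal A,\quad T\succeq0,\quad NW^{*\intercal}=0,\quad B\equiv NN^\intercal\in\mathcal A.$$

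Indeed, take $T=WW^{*\intercal}Q^++I-QQ^+$, where $Q^+$ is the pseudoinverse. Then $T\succ0$ exactly when $W\in\mathcal C_+$. The values of $T$ on $\ker Q$ do not affect $W$.

All rows of $W\in\mathcal C$ have the same norm $R>0$. The student–student and student–teacher cosines form the positive semidefinite (PSD) matrices

$$P=(T^2Q+B)/R^2,\qquad M=TQ/R.$$

### 2.2 Properties of ReLU

By [Cho & Saul (2009)], $2\pi\,\mathbb E[\sigma(\mathbf u^\intercal\mathbf x)\sigma(\mathbf v^\intercal\mathbf x)]=\|\mathbf u\|\|\mathbf v\|\,k(\cos\angle(\mathbf u,\mathbf v))$, where

$$k(z)=\sqrt{1-z^2}+z\Big(\frac\pi2+\arcsin z\Big)=1+\frac\pi2z+\frac12z^2+\frac1{24}z^4+\cdots.$$

We have $k'(z)=\pi/2+\arcsin z$ and $k''(z)=(1-z^2)^{-1/2}$. Both $k$ and $k'$ take values in $[0,\pi]$. All Taylor coefficients are nonnegative. Hence, for a PSD matrix $A$ with diagonal at most $1$, the Schur product theorem gives

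$$k[A]\succeq J,\qquad k'[A]\succeq\tfrac\pi2J+A\succeq0.\tag{4}$$

If the diagonal is less than $1$, then also $k''[A]\succeq0$.

Whenever $WW^\intercal$ and $WW^{*\intercal}$ lie in $\mathcal A$, the gradient formula of [Tian (2017a), Eqn. 13] reads

$$\nabla E=\Lambda W-k'[M]W^*,\qquad\Lambda=k'[P]-\mu I,\qquad\mu=\sum_j\Big(R^{-1}\sqrt{1-M_{1j}^2}-\sqrt{1-P_{1j}^2}\Big).\tag{5}$$

Both coefficient matrices lie in $\mathcal A$. Together with Eqn. 4, this keeps the flow in the cone.

**Lemma 2.1** *A trajectory that starts in $\mathcal C$ (or $\mathcal C_+$) exists for all $t\ge0$ and stays in $\mathcal C$ (or $\mathcal C_+$). It is given by*

$$\dot T=k'[M]-\Lambda T,\qquad\dot N=-\Lambda N,\tag{6}$$

*and satisfies $K(1-\pi R)\le\dot R\le K(\pi-R)$. In particular, $\min(R(0),1/\pi)\le R(t)\le\max(R(0),\pi)$.*

## 3 SYMMETRIC TEACHER CASE

Eqn. 6 has arbitrarily large dimension, so phase-plane arguments are not available. We use a Lyapunov function. On $\mathcal C_+$ let

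$$V(W)=\tfrac12\operatorname{tr}\big[Q(T^2-I-2\log T)\big]+\tfrac12\|N\|_F^2=\tfrac12(\|W\|_F^2-K)-\operatorname{tr}(Q\log T).$$

When $N=0$, $2V$ is the unnormalized relative entropy between the spectra of $Q$ and $WW^\intercal$. Functions of this type are classical in mass-action kinetics [Horn & Jackson (1972)], which suggested the choice. Since $\log\tau\le\tau-1$, we have $V\ge\frac12\|W-W^*\|_F^2$.

**Lemma 3.1** *There is an absolute constant $c_0>0$ such that $\dot V\le-c_0E$ everywhere on $\mathcal C_+$.*

The idea is to write $-\dot V$ as a sum of nonnegative terms and one indefinite term. We split the indefinite term according to whether an eigenvalue of $T$ is above or below $1$. A Schur product inequality for each part then reduces the claim to an inequality about one concave function.

We say that $W\in\mathcal C$ has a *tie* if $\mathbf w_i^\intercal\mathbf w_i^*=\mathbf w_i^\intercal\mathbf w_j^*$ for some $i\ne j$. For Eqn. 2 with an orthonormal teacher, a tie means $x=y$.

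**Theorem 3.2** *There are absolute constants $c_0,c_1>0$ such that the following holds for all $K$, $d$, $\mathcal A$ and all teachers with $Q\in\mathcal A$.*

*(1) **Global convergence.** If $W(0)\in\mathcal C_+$, then $W(t)\to W^*$ and*

$$E(W(t))\le\frac{V(W(0))}{c_0\,t}.$$

*If moreover $Q\succeq\kappa I$ with $\kappa>0$, then $\|W(t)-W^*\|_F^2\le2e^{-c_1\kappa(t-t_0)}$ for all $t\ge t_0\equiv V(W(0))/(c_1\kappa^2)$.*

*For the remaining parts, let the teacher nodes be linearly independent and let $W(0)\in\mathcal C$.*

*(2) **Symmetry-breaking.** If $W(0)$ has no tie, then $W(t)\to W^*$. The same holds for all initial points in a neighborhood of $W(0)$ in $\mathbb R^{K\times d}$.*

*(3) **Symmetric case.** If $W(0)$ has a tie, then $W(t)$ converges to a saddle point, at which the Hessian has both a negative and a positive eigenvalue.*

Part (2) allows the initial overlap matrix to have low rank. The nonlinearity then creates all missing eigenvalues at once.

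The PSD condition cannot simply be dropped. For orthonormal teachers and large $K$, there are spurious local minima of the form of Eqn. 2 with $x$ near $-1$ [Arjevani & Field (2020)].

## 4 NOISY INITIALIZATION CASE

Independent noise destroys the algebraic structure. Thm. 3.2(2) tolerates some noise, but does not say how the tolerance behaves near the origin or near $x=y$. For orthonormal teachers we determine this behavior.

**Theorem 4.1** *For every $K\ge2$ and $\bar R\ge\pi$ there is $\eta=\eta(K,\bar R)>0$ with the following property. Let $d\ge K$, let the teacher be orthonormal, and let*

$$W_0=\big((x-y)I+yJ\big)W^*+N,\qquad x>y\ge0,\quad NW^{*\intercal}=0,\quad NN^\intercal=\nu^2I,\quad\nu\ge0,$$

*have row norms at most $\bar R$. Then every $\widetilde W_0\in\mathbb R^{K\times d}$ with $\|\widetilde W_0-W_0\|_F\le\eta\,(x-y)$ lies in the basin.*

The reason is that, up to a bounded factor, no perturbation grows faster than the signal $x-y$ does. The radius has the right order. When $N=0$, averaging $\mathbf w_1$ and $\mathbf w_2$ moves $W_0$ by exactly $x-y$, and two equal nodes never separate.

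Allowing $N\neq0$ matters in high dimension. Gaussian noise of standard deviation $\varsigma$ has row norms about $\varsigma\sqrt d$, which may be far larger than the signal. However, it lies within $O(K\varsigma)$ of an admissible $N$.

**Corollary 4.2** *For every $K\ge2$ there are $\eta_K,p_K>0$ with the following property. Let $d\ge K$, let the teacher be orthonormal, and let $\Xi\in\mathbb R^{K\times d}$ have i.i.d. $N(0,\varsigma^2)$ entries, where $0<\varsigma\le2/\sqrt d$.*

*(1) **Noisy initialization.** Let $(x,y)\in\Omega$, $u>0$ and $\varsigma\le\eta_K(x-y)/(2K+u)$. The flow started at Eqn. 2 plus $\Xi$ converges to $W^*$ with probability at least $1-e^{-u^2/2}$.*

*(2) **Random initialization.** The flow started at $W(0)=\Xi$ converges to $W^*$ with probability at least $p_K$.*

Part (1) is a quantitative form of Conjecture 4.3 of [Tian (2017a)], which leaves the noise level unspecified. A bound on $\varsigma/(x-y)$ is necessary. If $x=y$, the initial law is invariant under row permutations, so the flow reaches $W^*$ itself with probability at most $1/K!$. By Pinsker's inequality, the probability for $x>y$ is then at most $1/K!+\sqrt K(x-y)/(2\varsigma)$.

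Part (2) uses no knowledge of the teacher's directions. It is an analogue, for every $K$, of the single-node Thm. 3.3 of [Tian (2017a)], with a non-explicit constant.

## 5 EXAMPLES

### 5.1 Equiangular and orthonormal teachers

Let all pairs of teacher nodes have the same cosine $\varrho\in(-\frac1{K-1},1)$, and take $\mathcal A=\mathrm{span}\{I,J\}$. By Thm. 3.2(2), Eqn. 2 converges to $W^*$ whenever $x>y$ and $x+(K-1)y\ge0$. This unbounded wedge contains $\Omega$, so the case $\varrho=0$ already contains Tian's convergence theorem.

An orthonormal teacher has $Q=I$, which belongs to every Bose–Mesner algebra. Hence $W(0)=TW^*$ converges for every positive definite $T$ in any such algebra. Symmetric circulants give a cone of dimension $\lfloor K/2\rfloor+1$. For $K=2^n$, the matrices $(f(i+j))_{i,j\in\mathbb Z_2^n}$ give a cone of dimension $K$.

### 5.2 Teachers generated by a group

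Let $\{O_j\}_{j=1}^K$ be an abelian group of orthogonal matrices, and let $\mathbf w_j^*=O_j\mathbf w^*$ for an arbitrary unit vector $\mathbf w^*$. The symmetric matrices whose $(i,j)$ entry depends only on $O_i^{-1}O_j$ form a Bose–Mesner algebra containing $Q$. Thus $W(0)=\epsilon W^*$ converges for every $\epsilon>0$. For $\epsilon<1$ we get $E(W(t))\le K\log(1/\epsilon)/(c_0t)$, uniformly over all such teachers. Here $K$ may exceed $d$.

In particular, let $d=K$, and let student and teacher consist of the cyclic shifts of filters $\mathbf w$ and $\mathbf w^*$. This is the system in Eqn. 15 of [Tian (2017a)]. In terms of discrete Fourier coefficients, the eigenvalues of $WW^{*\intercal}$ are $\hat w(\omega)\overline{\hat w^*(\omega)}$. So the flow converges whenever $\hat w(\omega)/\hat w^*(\omega)>0$ at all frequencies with $\hat w^*(\omega)\neq0$, whatever the magnitudes. For example, the identity initialization $W(0)=\epsilon I$ learns every filter with nonnegative Fourier transform.

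## 6 CONCLUSION AND FUTURE WORK

The convergence of symmetry-breaking initializations for Eqn. 1 does not depend on orthogonality or on a planar reduction. It follows from an entropy inequality that holds for every teacher whose Gram matrix lies in a Bose–Mesner algebra. For orthonormal teachers, the inequality also leads to guarantees under independent noise and random initialization.

Our results concern the population gradient flow. The constants $\eta_K$ and $p_K$ come from a compactness argument, and we do not know how they depend on $K$. It also remains open to treat general non-symmetric teachers, and to find the basin in Sec. 5.2 when the initial Fourier phases are wrong.

## 7 APPENDIX

We put $\rho=R-1$ and $m=M_{11}$. Since $M$ is PSD with constant diagonal, $|M_{ij}|\le m$. A sum $\sum$ without an index runs over all pairs $(i,j)$, and each matrix inside it stands for its $(i,j)$ entry. For example, on $\mathcal C$,

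$$2E=\sum\big(R^2k(P)-2Rk(M)+k(Q)\big).\tag{7}$$

### 7.1 Properties of ReLU networks

**Lemma 7.1** *Where no row of $W$ vanishes, $E$ is $C^2$ with locally Lipschitz Hessian. If the teacher nodes are linearly independent, the basin is open.*

For closely related statements see [Safran et al. (2021); Zhong et al. (2017)].

**Proof** For unit vectors $\mathbf u,\mathbf v$ at angle $\theta$, the function $k(\cos\theta)$ is smooth unless $\mathbf u=\pm\mathbf v$. Put $\chi(\theta)=\sin\theta-\theta\cos\theta$, which is odd, analytic and $O(\theta^3)$. Then $k(\cos\theta)=\pi\cos\theta+\chi(\theta)=\chi(\pi-\theta)$. So near $\mathbf u=\pm\mathbf v$ the kernel is a smooth function plus $\|\mathbf u\mp\mathbf v\|^3$ times a smooth function. This proves the regularity.

By dominated convergence, the Hessian at $W^*$ in direction $\Delta$ equals $2\pi\,\mathbb E\big(\sum_j\mathbf 1\{\mathbf w_j^{*\intercal}\mathbf x>0\}\Delta_j^\intercal\mathbf x\big)^2$. By linear independence, for each $j$ there is a nonempty open set of inputs on which only node $j$ is active. Hence the Hessian is positive definite, and the basin contains a ball around $W^*$. Continuous dependence on the initial point shows that it is open. ∎

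**Proof of Lemma 2.1** For $(T,S)\in\mathcal A^2$ put $W=TW^*+SN(0)$. Both $WW^\intercal$ and $WW^{*\intercal}$ lie in $\mathcal A$. Hence $\dot T=k'[M]-\Lambda T$, $\dot S=-\Lambda S$ is a differential equation on $\mathcal A^2$. It is locally Lipschitz where $R>0$, because angles are locally Lipschitz functions of nonzero vectors. By Eqn. 5 and uniqueness, its solution with $S(0)=I$ gives the gradient flow.

While $T\succeq0$, Eqn. 4 shows that $\sum k(P)$ and $\sum k(M)$ lie in $[K^2,\pi K^2]$. Also

$$KR\dot R=-\langle\nabla E,W\rangle=R\sum k(M)-R^2\sum k(P),$$

which gives the bounds on $\dot R$ and $R$. In particular $\Lambda$ stays bounded. In the common eigenbasis,

$$\dot\tau_l=\alpha_l-\lambda_l\tau_l,\tag{8}$$

where $\tau_l,\alpha_l,\lambda_l$ are the eigenvalues of $T,k'[M],\Lambda$. By Eqn. 4, $\alpha_l\ge0$. So $T\succ0$ is preserved and the solution is global. The case $T(0)\succeq0$ follows by starting from $T(0)+\epsilon I$ and letting $\epsilon\downarrow0$. ∎

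**Lemma 7.2** *The only zero of $E$ in $\mathcal C$ is $W^*$. If $Q\succeq\kappa I$ with $\kappa>0$, then $E\ge c\kappa\min(V,\kappa)$ on $\mathcal C_+$, for an absolute constant $c>0$.*

**Proof** Expand $k$ in Eqn. 7. The term of degree $n$ is a nonnegative multiple of $\|R\sum_j(\mathbf w_j/R)^{\otimes n}-\sum_j(\mathbf w_j^*)^{\otimes n}\|^2$. Keep $n=0,2$ and use $\|M\|_F^2=\langle P,Q\rangle-\langle B,Q\rangle/R^2$ to get

$$2E\ge K^2\rho^2+\tfrac12\|RP-Q\|_F^2+\langle B,Q\rangle/R.\tag{9}$$

Let $q_l,n_l\ge0$ be the eigenvalues of $Q,B$. If $E=0$, then $R=1$, $\tau_l^2q_l+n_l=q_l$ and $n_lq_l=0$. So $n_l=0$ for all $l$, and $\tau_l=1$ whenever $q_l>0$. That is, $W=W^*$.

For the second claim, note that $\kappa\le1$. If $R\ge2$, Eqn. 9 gives $E\ge\kappa^2$. Let $R\le2$. Since $R^2P-Q=R(RP-Q)+\rho Q$ and $\|Q\|_F\le K$, Eqn. 9 gives $\|R^2P-Q\|_F^2\le32E$ and $\langle B,Q\rangle\le4E$. Since $(q_l(\tau_l^2-1)+n_l)^2\ge q_l^2(\tau_l^2-1)^2-2q_ln_l$, we obtain

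$$\sum_l\big(q_l^2(\tau_l^2-1)^2+q_ln_l\big)\le44E.$$

If some $\tau_l^2<1/2$, the left side is at least $\kappa^2/4$. Otherwise it is at least $2\kappa V$, because $z-1-\log z\le(z-1)^2$ for $z\ge1/2$. ∎

### 7.2 The Lyapunov inequality

Fix $W\in\mathcal C_+$ and let $D=-\dot V$. In this subsection $C$ denotes absolute constants. Since $\operatorname{tr}(QT^{-1}\dot T)=\langle\dot W,T^{-1}W^*\rangle$, Eqn. 5 gives

$$D=\langle\nabla E,\,W-T^{-1}W^*\rangle=\langle\Lambda,R^2P-Q\rangle-\langle k'[M],(T-T^{-1})Q\rangle.\tag{10}$$

Define

$$\begin{aligned}Z&=R^2P-2RM+Q=(T-I)^2Q+B,\\ F&=R^2P-Q-(T-T^{-1})Q=(T-I)^2(I+T^{-1})Q+B.\end{aligned}$$

Then $0\preceq Z\preceq F$. Define also the matrices

$$s=\arcsin[M],\qquad h=\cos[s],\qquad a=\arcsin[P]-s,\qquad a^*=\arcsin[Q]-s.$$

Let $\theta_0=\arccos m\in[0,\pi/2]$, the angle between $\mathbf w_j$ and $\mathbf w_j^*$. The triangle inequality for angles gives $|a|,|a^*|\le\theta_0$ entrywise. Also $|M|\le\cos\theta_0$ and $h\ge\sin\theta_0$. From $\theta_0\le\frac\pi2\sin\theta_0$ and $\theta_0\cos\theta_0\le\sin\theta_0$ we get, entrywise,

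$$|a|,\,|a^*|\le\tfrac\pi2h,\qquad|aM|,\,|a^*M|\le h.\tag{11}$$

For a fixed entry and a number $b$ with $|s+b|\le\pi/2$, put

$$U(b)=\int_0^b\cos(s+u)\,du,\quad\beta(b)=\int_0^bu\cos(s+u)\,du,\quad\bar\beta(b)=\int_0^b(b-u)\cos(s+u)\,du.$$

Thus $U(a)=P-M$, $U(a^*)=Q-M$ and $\beta(b)+\bar\beta(b)=bU(b)$. Cosine is concave and nonnegative on $[-\pi/2,\pi/2]$, so $\cos(s+vb)\ge(1-v)h$ for $v\in[0,1]$. Therefore

$$bU(b)\ge\tfrac12b^2h,\qquad\bar\beta(b)\ge\tfrac13b^2h,\qquad0\le\beta(b)\le bU(b).\tag{12}$$

**Lemma 7.3** *The following identities hold:*

$$D=\sum\Big(R^2\big(\beta(a)+aU(a)\big)+\bar\beta(a)+\rho^2(aM+h)+\frac{\rho^2h}R\Big)+\langle k'[M],F\rangle-\langle a,Z\rangle,\tag{13}$$

$$2E=\sum\big(R^2\beta(a)+\beta(a^*)+\rho^2h\big)+\langle k'[M],Z\rangle.\tag{14}$$

**Proof** Integration by parts gives $\beta(b)=\cos(s+b)-h+b\sin(s+b)$. Equivalently, $k(z)=h+k'(M)z+\beta(b)$ for $z=\sin(s+b)$. Inserting this in Eqn. 7 gives Eqn. 14.

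Next, $k'[P]=k'[M]+a$ and $\operatorname{tr}(R^2P-Q)=K(R^2-1)$. So Eqn. 10 becomes

$$D=\sum\Big(a(R^2P-Q)+(R^2-1)\big(\cos(s+a)-h/R\big)\Big)+\langle k'[M],F\rangle.$$

Substitute $R^2P-Q=2R^2P-2RM-Z$ and $\cos(s+a)=\beta(a)+h-aP$. The summand becomes

$$a\big((R^2+1)P-2RM\big)+(R^2-1)\beta(a)+\rho^2(1+1/R)h-aZ.$$

Finally, use $(R^2+1)P-2RM=(R^2+1)U(a)+\rho^2M$ and $aU(a)-\beta(a)=\bar\beta(a)$. ∎

If $m=1$, then $W=RW^*$, $a=a^*=0$ and $F=(1+1/R)Z$. The identities give $D=2(1+1/R)E$, so Lemma 3.1 holds. For the rest of this subsection we assume $m<1$, so that $h>0$.

By Eqns. 4, 11 and 12, every term in Eqn. 13 is nonnegative except possibly $-\langle a,Z\rangle$. The next lemma controls this term. Let $\rho_-=\max(1-R,0)$.

**Lemma 7.4** *There is a matrix $b$ with $|s+b|\le\pi/2$ entrywise such that, for every real $K\times K$ matrix $\phi$,*

$$\langle\phi,Z\rangle\le\langle k'[M],F\rangle+\sum\Big(R^2(\phi+b)\big(U(a)-U(b)\big)+\frac{\sqrt6}8R\,\phi^2h+\frac{\rho_-^2\phi^2}{16h}\Big).$$

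**Proof** Write $Z=Z_1+Z_2$ with $Z_1=(T-I)_+^2Q+B$ and $Z_2=(I-T)_+^2Q$. Put $F_2=(I+T^{-1})Z_2$. These matrices are PSD, and $F\succeq Z_1+F_2$.

**Step 1: the part $Z_1$.** The matrix

$$\widetilde M=P-Z_1/R^2=\big(T^2-(T-I)_+^2\big)Q/R^2$$

is PSD with diagonal at most $1$. Let $b=\arcsin[\widetilde M]-s$. Then $k'[M]+b=k'[\widetilde M]\succeq0$, and entrywise $Z_1=R^2(U(a)-U(b))$. Adding $\langle k'[\widetilde M],Z_1\rangle\ge0$ to $\langle\phi,Z_1\rangle$ gives

$$\langle\phi,Z_1\rangle\le\langle k'[M],Z_1\rangle+R^2\sum(\phi+b)\big(U(a)-U(b)\big).\tag{15}$$

**Step 2: the part $Z_2$.** Let $G=R^{-1}T(I+T)^{-1}Z_2$. Comparing eigenvalues gives $0\preceq G\preceq M$ and $G\preceq Z_2/(2R)$.

Let $g_l,f_l,z_l\ge0$ be the eigenvalues of $G,F_2,Z_2$ on the common orthonormal eigenvectors $\mathbf u_l$. They satisfy $g_lf_l=z_l^2/R$. By the AM–GM inequality,

$$G\circ F_2-\frac{Z_2\circ Z_2}R=\sum_{l,l'}\Big(\frac{g_lf_{l'}+g_{l'}f_l}2-\frac{z_lz_{l'}}R\Big)(\mathbf u_l\circ\mathbf u_{l'})(\mathbf u_l\circ\mathbf u_{l'})^\intercal\succeq0.$$

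This is the commuting case of an inequality of [Ando (1979)].

Let $\Psi=\int_0^1k''[M-uG]\,du$. It is PSD, because $M-uG$ is PSD with diagonal at most $m<1$. Moreover $k'[M]-\Psi\circ G=k'[M-G]\succeq0$. Therefore

$$\langle k'[M],F_2\rangle\ge\langle\Psi,G\circ F_2\rangle\ge R^{-1}\langle\Psi,Z_2\circ Z_2\rangle.$$

The entries of $\Psi$ are positive. Completing the square in each entry gives

$$\langle\phi,Z_2\rangle\le\langle k'[M],F_2\rangle+\sum\frac{R\phi^2}{4\Psi}.\tag{16}$$

**Step 3: the entries of $\Psi$.** If $R\le1$, use $Z_2\preceq Z$, whose diagonal is $\rho^2+2R(1-m)$. If $R>1$, use $Z_2\preceq(I-T/R)^2Q\preceq P-2M+Q$, whose diagonal is $2(1-m)$. In both cases

$$|G_{ij}|\le G_{11}\le1-m+\rho_-^2/(2R).$$

Now work entrywise. We have $|M|(1-m)\le|M|(1-|M|)\le h^2/2$. Jensen's inequality for $z\mapsto z^{-1/2}$ gives

$$\frac1{\Psi^2}\le\int_0^1\big(1-(M-uG)^2\big)\,du\le h^2+|M||G|\le\frac32h^2+\frac{\rho_-^2}{2R}.$$

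Hence $1/\Psi\le\frac{\sqrt6}2h+\frac{\rho_-^2}{4Rh}$. Insert this in Eqn. 16, add Eqn. 15, and use $F\succeq Z_1+F_2$. ∎

**Lemma 7.5** *For real numbers with $|s|<\pi/2$, $|s+a|\le\pi/2$ and $|s+b|\le\pi/2$,*

$$\beta(a)+aU(a)-(a+b)\big(U(a)-U(b)\big)\ge\tfrac2{27}a^2h.$$

**Proof** The left side equals $\beta(a)-bU(a)+(a+b)U(b)$. For $a=0$ this is $bU(b)\ge0$. Otherwise put $z=b/a$ and $f(u)=\cos(s+ua)/h$. The left side divided by $a^2h$ is

$$\mathcal I(f)=\int_0^1(u-z)f(u)\,du+(1+z)\int_0^zf(u)\,du.$$

The function $f$ is concave and nonnegative on an interval containing $0$, $1$ and $z$, and $f(0)=1$. Hence $f(u)\ge1-u$ on $[0,1]$, and $f(u)\le1-u$ at negative points of the interval.

If $|z|\ge1$, then $(1+z)\int_0^zf\ge z\int_0^1f$. So $\mathcal I(f)\ge\int_0^1uf(u)\,du\ge1/6$.

If $|z|<1$, then $\mathcal I$ integrates $f$ against a weight that is nonnegative on $[0,1]$ and, when $z<0$, nonpositive on $[z,0]$. So

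$$\mathcal I(f)\ge\mathcal I(1-u)=\tfrac16+\tfrac12(z+z^2-z^3).$$

The minimum of this cubic on $[-1,1]$ is $2/27$, attained at $z=-1/3$. ∎

**Proof of Lemma 3.1** Define the nonnegative quantities

$$S_1=\sum a^2h,\qquad S_2=\rho^2\sum h,\qquad S_3=\langle k'[M],F\rangle,\qquad S_4=\sum a^*U(a^*).$$

Apply Lemma 7.4 with $\phi=a$ in Eqn. 13, and then use Lemma 7.5 and Eqn. 12. By Eqn. 11, $aM+h\ge0$ and $\rho_-^2a^2/(16h)\le\rho^2h/(2R)$. We obtain

$$D\ge\Big(\frac2{27}R^2-\frac{\sqrt6}8R+\frac13\Big)S_1+\frac{S_2}{2R}\ge\frac{13}{768}S_1+\frac{S_2}{2R},\tag{17}$$

since the quadratic has minimum $\frac13-\frac{81}{256}=\frac{13}{768}$. Thus $V$ is nonincreasing. It remains to compare $D$ with $E$.

**Case 1: $R\le5$.** Eqn. 17 gives $S_1+S_2\le CD$. We claim that if $|\phi|\le\pi h$ entrywise, then

$$\langle\phi,Z\rangle\le S_3+CD+C\sum\phi^2h.\tag{18}$$

Since $U$ is increasing, the term $(\phi+b)(U(a)-U(b))$ in Lemma 7.4 is positive only if $b$ lies between $-\phi$ and $a$. In that case $|a|,|b|\le\pi h$, so $\cos(s+u)\le(1+\pi)h$ for $u$ between $a$ and $b$. The term is then at most

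$$(1+\pi)h\,(\phi+b)(a-b)\le(1+\pi)h\,(\phi+a)^2/4.$$

Also $\rho_-^2\phi^2/(16h)\le\rho^2h$. This proves Eqn. 18.

Taking $\phi=2a$ gives $2\langle a,Z\rangle\le S_3+CD$. Eqn. 13 gives $S_3\le D+\langle a,Z\rangle$. Together these yield $S_3\le CD$.

Next take $\phi=\epsilon a^*$ with $0<\epsilon\le1$. By Eqn. 12, $\sum(a^*)^2h\le2S_4$, so $\langle a^*,Z\rangle\le CD/\epsilon+C\epsilon S_4$. Entrywise,

$$U(a^*)=Q-M=Z-R^2U(a)-\rho^2M,\qquad|U(a)|\le(1+\pi)|a|h,\qquad|a^*M|\le h.$$

Multiply the first relation by $a^*$, sum, and use $2|aa^*|\le a^2/\epsilon+\epsilon(a^*)^2$. This gives $S_4\le CD/\epsilon+C\epsilon S_4$. A small absolute $\epsilon$ yields $S_4\le CD$.

Finally, Eqns. 12 and 14 and $Z\preceq F$ give $2E\le CS_1+S_4+S_2+S_3\le CD$.

**Case 2: $R>5$.** Using $k(z)=\sqrt{1-z^2}+zk'(z)$, rewrite Eqn. 10 as

$$D=(R^2-1)\sum\Big(k(P)-\frac{k(M)}R\Big)+\langle k'[P],P-Q\rangle-\frac{\langle k'[M],M\rangle}R+\langle k'[M],T^{-1}Q\rangle.$$

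By Eqn. 4, $\sum k(P)\ge K^2$, and both $\langle k'[P],P\rangle$ and $\langle k'[M],T^{-1}Q\rangle$ are nonnegative. Bounding the other terms with $0\le k,k'\le\pi$ gives

$$D\ge K^2(R^2-\pi R-1-\pi)\ge K^2R^2/5.$$

By Eqn. 7, $2E\le\pi K^2(R^2+1)$. So again $E\le CD$. ∎

### 7.3 Symmetric teacher case

**Lemma 7.6** *Let $Q\succ0$, and let $W\in\mathcal C\setminus\mathcal C_+$ be a critical point. Let $\Pi\in\mathcal A$ be the orthogonal projection onto $\ker T$. Then*

$$\nabla^2E(W)[\Pi W^*,\Pi W^*]\le-c_0E(W)<0.$$

**Proof** For $\epsilon>0$, the point $W_\epsilon=W+\epsilon\Pi W^*$ lies in $\mathcal C_+$ and has $T_\epsilon=T+\epsilon\Pi$. As $\epsilon\downarrow0$,

$$\nabla E(W_\epsilon)=\epsilon\,\nabla^2E(W)[\Pi W^*]+o(\epsilon),\qquad W_\epsilon-T_\epsilon^{-1}W^*=-\epsilon^{-1}\Pi W^*+O(1).$$

By Eqn. 10, $D(W_\epsilon)\to-\nabla^2E(W)[\Pi W^*,\Pi W^*]$. Now apply Lemma 3.1. We have $E(W)>0$ by Lemma 7.2. ∎

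**Proof of Theorem 3.2**

*(1)* The trajectory stays in $\mathcal C_+$ by Lemma 2.1. Since $E$ is nonincreasing and $V\ge0$, Lemma 3.1 gives $c_0tE(W(t))\le V(W(0))$. By the bounds on $R$, the trajectory lies in a compact subset of $\mathcal C$. Each limit point has $E=0$, and so equals $W^*$ by Lemma 7.2.

If $Q\succeq\kappa I$, Lemmas 3.1 and 7.2 give $\dot V\le-c_1\kappa\min(V,\kappa)$. Hence $V\le\kappa\le1$ at time $t_0$, and $V\le e^{-c_1\kappa(t-t_0)}$ afterwards. Now use $\|W-W^*\|_F^2\le2V$.

*(2)* The absence of ties means $M_{ij}<m$ for all $i\neq j$, and this persists for small $t$. The all-ones vector $\mathbf 1$ is a common eigenvector of $\mathcal A$, and its eigenvalue for $k'[M]$ is at least $\pi K/2$. By Eqn. 8, its eigenvalue for $T$, and hence for $M$, is positive when $t>0$. Then $M\succeq\epsilon J$ for some $\epsilon=\epsilon(t)>0$. Testing on $\mathbf e_i+\mathbf e_j$ gives $M_{ij}>-m$.

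So for each small $t>0$ we have $|M_{ij}|<m$ for all $i\ne j$. A high odd entrywise power of $M$ is then strictly diagonally dominant, hence positive definite. Every odd Taylor coefficient of $k'$ is positive, so $k'[M]\succ0$. By Eqn. 8, $T\succ0$ for small $t>0$, and part (1) applies. The statement about neighborhoods follows from Lemma 7.1.

*(3)* As $M$ is PSD, a tie $M_{ij}=m$ is equivalent to $M(\mathbf e_i-\mathbf e_j)=0$, and hence to $T(\mathbf e_i-\mathbf e_j)=0$. Under this linear condition, columns $i$ and $j$ of $k'[M]$ agree, so $\dot T(\mathbf e_i-\mathbf e_j)=0$. By uniqueness of solutions, the tie persists.

We use the following result of [Kurdyka (1998)]. If a $C^1$ function is definable in an o-minimal structure, then any gradient trajectory that stays in a compact subset of its domain has finite length. The loss $E$ is built from algebraic operations and $\arcsin$, so it is definable in $\mathbb R_{\rm an}$. Hence $W(t)$ converges to a critical point $W\in\mathcal C$ with the same tie.

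At this point $T$ is singular, so Lemma 7.6 gives a negative Hessian eigenvalue. There is also a positive one, since $\nabla^2E(W)[W,W]=R^2\sum k(P)>0$. ∎

### 7.4 Noisy initialization case

Here $Q=I$ and $\mathcal A=\mathrm{span}\{I,J\}$. The trajectories from $W_0$ and $\widetilde W_0$ stay in the span of the rows of $W^*$, $W_0$ and $\widetilde W_0$, and the flow commutes with isometric embeddings. In proving Thm. 4.1 we may therefore assume $d=3K$ and fix $W^*$. Constants $C$ now depend only on $K$ and $\bar R$.

For $W\in\mathcal C$, let $\tau$ and $\tau_0$ be the eigenvalues of $T$ on $\mathbf 1^\perp$ and on $\mathbf 1$. At $W_0$ they are $x-y$ and $x+(K-1)y$. Let $\theta$ be the common angle between distinct student nodes. Then $k'[P]=\theta I+(\pi-\theta)J$. So $\Lambda$ has eigenvalue $\lambda=\theta-\mu$ on $\mathbf 1^\perp$ and $\lambda+K(\pi-\theta)$ on $\mathbf 1$.

Let $\ell$ be the average of $k''$ over $[M_{12},M_{11}]$, an interval of length $\tau/R$. If $\tau=0$, set $\ell=k''(M_{12})$. Since $|M_{12}|\le M_{11}$ and $M_{11}^2+M_{12}^2\le1$, we have $|M_{12}|\le1/\sqrt2$. Thus $\ell$ is continuous on $\mathcal C$. Also $1\le\ell\le2\sqrt2$, where the upper bound is the first inequality of Eqn. 12 with $s=\arcsin M_{12}$. Eqn. 8 becomes

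$$\dot\tau=\gamma\tau,\qquad\gamma\equiv\ell/R-\lambda\ge1/R-\pi-K.\tag{19}$$

Write $\gamma_\pm=\max(\pm\gamma,0)$.

**Lemma 7.7** *Let $W\in\mathcal C$ with $R\le\bar R$, and let $\|W'-W\|_F\le\tau/4$. Then*

$$\nabla^2E(W')\succeq-(\gamma_++C\tau/R^2)\,I,$$

*where $\gamma,\tau,R$ are evaluated at $W$.*

**Proof** Up to a constant, $E$ is the sum of a student–student part, homogeneous of degree $2$, and a student–teacher part, homogeneous of degree $1$. Each has the regularity shown in Lemma 7.1. By scaling, on the ball of radius $R/2$ around $W$ the Hessian has norm at most $C/R$ and Lipschitz constant at most $C/R^2$. Since $\tau\le2R$, it suffices to treat $W'=W$, and we may assume $\tau/R\le0.1$.

Decompose a direction $\Delta$ as $\Delta_i=r_i\mathbf w_i/R+\Delta_i^\perp$, with $\Delta_i^\perp\perp\mathbf w_i$. By convexity of $k$, the student–student part at any point $(\mathbf v_i)$ is at least

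$$\frac12\sum_{i,j}\Big(\sqrt{1-P_{ij}^2}\,\|\mathbf v_i\|\|\mathbf v_j\|+k'(P_{ij})\,\mathbf v_i^\intercal\mathbf v_j\Big),$$

where $P$ is frozen at its value for $W$. Equality holds at $W$. So the Hessian of the student–student part in direction $\Delta$ is at least

$$\sum_{i,j}k'(P_{ij})\Delta_i^\intercal\Delta_j+\sin\theta\sum_{i\ne j}\big(r_ir_j+\|\Delta_i^\perp\|^2\big)\ge\big(\theta+(K-1)\sin\theta\big)\sum_i\|\Delta_i^\perp\|^2.$$

Here we used $k'[P]\succeq\theta I$ and $\sin\theta\,(J-I)\succeq-\theta I$.

By direct differentiation, the Hessian of the student–teacher part is

$$-\frac1R\sum_{i,j}\Big(\sqrt{1-M_{ij}^2}\,\|\Delta_i^\perp\|^2+k''(M_{ij})\,(\mathbf w_j^{*\intercal}\Delta_i^\perp)^2\Big).$$

Since $|M_{ij}|\le0.81$, we have $k''(M_{ij})\le\ell+C\tau/R$. Orthonormality gives $\sum_j(\mathbf w_j^{*\intercal}\Delta_i^\perp)^2\le\|\Delta_i^\perp\|^2$. Adding the two parts,

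$$\nabla^2E(W)[\Delta,\Delta]\ge\big(\theta-\mu-\ell/R-C\tau/R^2\big)\sum_i\|\Delta_i^\perp\|^2\ge-(\gamma_++C\tau/R^2)\|\Delta\|_F^2.\qquad∎$$

**Lemma 7.8** *There are $r_0,\epsilon_0>0$, depending only on $K$ and $\bar R$, with the following property. For the trajectory from any $W_0$ as in Thm. 4.1, there is a time $t_2$ with $R(t_2)\ge r_0$, $\tau(t_2)\ge\epsilon_0$ and*

$$\int_0^{t_2}\big(\gamma_-+\tau/R^2\big)\,dt\le C.$$

**Proof** The trajectory lies in $\mathcal C_+$ and has $R\le\bar R$.

**Step 1: leaving the origin.** Let $\omega=\tau/\tau_0$. Since $y\ge0$, we have $\omega(0)\le1$. By Eqn. 4, the eigenvalue of $k'[M]$ on $\mathbf 1$ is at least $\pi K/2+\tau_0/R$. Also $\tau_0=\mathbf w_1^\intercal\sum_j\mathbf w_j^*\le\sqrt KR$. So Eqn. 8 gives

$$\frac{\dot\omega}\omega\le\frac{2\sqrt2-1-\pi\sqrt K/2}R+\pi K\le-\frac{0.39}R+\pi K.$$

Choose $r_0<1/\pi$ so small that $R\le r_0$ implies both $\gamma>0$ and $\dot\omega\le-\omega/(3R)$. Let $t_1\geq 0$ be the first time with $R\ge r_0$. By Lemma 2.1, $t_1$ is finite and $R\ge r_0$ afterwards. Before $t_1$ we have $\gamma_-=0$, and

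$$\int_0^{t_1}\frac\tau{R^2}\,dt\le\sqrt K\int_0^{t_1}\frac\omega R\,dt\le3\sqrt K\,\omega(0)\le3\sqrt K.$$

**Step 2: leaving the saddle points.** The set $\mathcal C'=\{W\in\mathcal C:r_0\le R\le\bar R\}$ is compact, and $\gamma$ is continuous on it.

Consider a critical point $W\in\mathcal C'$ with $\tau=0$. It has $\tau_0>0$, since otherwise Eqn. 8 gives $\dot\tau_0>0$. So $\Pi=I-J/K$ in Lemma 7.6. At $W+\epsilon\Pi W^*$, Eqn. 19 gives

$$-\langle\nabla E,\Pi W^*\rangle=\operatorname{tr}(\Pi\dot T)=(K-1)\gamma\epsilon.$$

Divide by $\epsilon$ and let $\epsilon\downarrow0$. Lemma 7.6 then shows that $\gamma(W)>0$.

By compactness, there is $\epsilon_0\in(0,1)$ such that every point of $\mathcal C'$ with $\tau\le\epsilon_0$ has $\gamma\ge\epsilon_0$ or $\|\nabla E\|_F\ge\epsilon_0$. As $\gamma$ is bounded below, all such points satisfy

$$\gamma\ge\epsilon_0-C\|\nabla E\|_F^2.$$

Let $t_2$ be the first time $t\ge t_1$ with $\tau\ge\epsilon_0$. It is finite, because $\tau\to1$ by Thm. 3.2. Since $\int_0^\infty\|\nabla E\|_F^2\,dt\le E(W_0)\le C$, we get $\int_{t_1}^{t_2}\gamma_-\,dt\le C$. For $t_1\le t<t_2$ we also get

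$$\tau(t)=\epsilon_0\exp\Big(-\int_t^{t_2}\gamma\Big)\le Ce^{-\epsilon_0(t_2-t)}.$$

Hence $\int_{t_1}^{t_2}\tau/R^2\,dt\le C$. ∎

**Proof of Theorem 4.1** Let $W(t)$ and $\widetilde W(t)$ be the two trajectories, and let $\delta=\|\widetilde W-W\|_F$. We may assume $\delta(0)>0$. As long as $\delta\le\tau/4$, the rows of $\widetilde W$ have norm at least $R/2$, and Lemma 7.7 gives $\dot\delta\le(\gamma_++C\tau/R^2)\delta$. With Eqn. 19,

$$\frac{d}{dt}\log\frac\delta\tau\le\gamma_-+\frac{C\tau}{R^2}.$$

By Lemma 7.8, $\delta/\tau\le C\eta$ on $[0,t_2]$ for as long as $\delta\le\tau/4$ has held. If $C\eta<1/4$, the bound therefore holds on all of $[0,t_2]$. In particular $\delta(t_2)\le2\bar RC\eta$.

The point $W(t_2)$ lies in the compact set $\{W\in\mathcal C':\tau\ge\epsilon_0\}$, which depends only on $K$ and $\bar R$. No point of this set has a tie. By Thm. 3.2(2), it lies at positive distance from the complement of the basin. For $\eta$ small enough, $\widetilde W(t_2)$ is thus in the basin. ∎

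**Proof of Corollary 4.2** We return to general $d$. Let $\eta_K=\eta(K,K+2)$. Put $\nu=\varsigma\sqrt{d-K}$ if $d\ge2K$, and $\nu=0$ otherwise. Let

$$\mathcal N=\{N:NW^{*\intercal}=0,\ NN^\intercal=\nu^2I\}.$$

For $(x,y)\in\Omega$ and $N\in\mathcal N$, the point $W_0$ has row norms at most $\sqrt{K+4}\le K+2$. So Thm. 4.1 applies to it.

Split $\Xi=\Xi_\parallel+\Xi_\perp$ into its independent components inside and orthogonal to the teacher's span. We claim that

$$\mathbb E\operatorname{dist}(\Xi_\perp,\mathcal N)^2\le K(K+1)\varsigma^2.\tag{20}$$

For $d<2K$, the left side is $K(d-K)\varsigma^2$. For $d\ge2K$, replace each singular value $z$ of $\Xi_\perp$ by $\nu$, and use $|z-\nu|\le|z^2-\nu^2|/\nu$. This bounds the left side by $\nu^{-2}\,\mathbb E\|\Xi_\perp\Xi_\perp^\intercal-\nu^2I\|_F^2=K(K+1)\varsigma^2$.

*(1)* Since $\mathbb E\|\Xi_\parallel\|_F^2=K^2\varsigma^2$, Eqn. 20 gives $\mathbb E\operatorname{dist}(\Xi,\mathcal N)\le2K\varsigma$. The distance is a $1$-Lipschitz function of $\Xi$. By Gaussian concentration, it exceeds $(2K+u)\varsigma$ with probability at most $e^{-u^2/2}$. Outside this event it is at most $\eta_K(x-y)$, and Thm. 4.1 applies.

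*(2)* Let $L=(2K+1)/\eta_K$. Suppose first that $L\varsigma\le1$. The event $\|\Xi_\parallel-L\varsigma W^*\|_F\le\varsigma$ has a positive probability that depends only on $K$. Independently, $\operatorname{dist}(\Xi_\perp,\mathcal N)\le2K\varsigma$ with probability at least $1/2$, by Eqn. 20 and Markov's inequality. When both events occur, Thm. 4.1 applies with $x=L\varsigma$ and $y=0$, since $(2K+1)\varsigma=\eta_Kx$.

If $L\varsigma>1$, then $1/L<\varsigma\le2$ and $d\le4L^2$. Over this range, the probability that $\|\Xi-W^*\|_F\le\eta_K$ is bounded below by a positive number depending only on $K$. On that event Thm. 4.1 applies with $x=1$, $y=0$ and $N=0$. ∎
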